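\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Kantorovich-Wasserstein Distances between Histograms\\ by Minimum Cost Flows on Networks of Size $n\,\eps^{-o(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small an uncapacitated flow network can be if it must return, with relative error $\eps$, the Kantorovich-Wasserstein distance of order one between any two histograms on a regular grid of $n$ bins, under the Euclidean ground distance. Bassetti, Gualandi and Veneroni obtained $O(n/\eps)$ edges in the plane, and Steiner spanners give $O(n\eps^{-(d-1)/2})$ edges in dimension $d$. Our main result is that no power of $1/\eps$ is needed: in every fixed dimension,
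\[
n\exp\Big(O\big(\sqrt{\log(1/\eps)\log\log(1/\eps)}\big)\Big)
\]
edges suffice. The network is undirected, does not depend on the histograms, and uses auxiliary nodes. We also show that, on large grids: (i) every such network has $\Omega(n\log(1/\eps))$ edges; (ii) without auxiliary nodes, the optimal size in the plane is $\Theta(n\eps^{-1/2})$. The construction for (ii) also determines the order of the minimum weight of a $(1+\eps)$-spanner of the planar grid, which T\'oth had left open.
\end{abstract}

\section{Introduction}
The Kantorovich distance, or Wasserstein distance of order 1, between two histograms with $n$ bins is the value of a transportation problem with $n^2$ variables. The number of variables drops if the mass is routed through a sparse network whose shortest paths reproduce the ground distance. Such a network is built once and then serves every pair of histograms.

For the 1-norm on a grid, the edges between neighbouring bins are enough \cite{LingOkada}. The Euclidean norm is harder. Bassetti, Gualandi and Veneroni \cite{BGV} join each bin of a planar grid to its translates by the primitive integer vectors in $[-L,L]^2$. This takes $O(L^2n)$ edges, and their main theorem shows that the worst relative error is $1/(8L^2)+O(L^{-4})$. An error $\eps$ therefore costs $O(n/\eps)$ edges.

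In this paper, we replace the factor $1/\eps$ by $\eps^{-o(1)}$, keep the dependence on $n$ linear, and cover every fixed dimension (Theorem~\ref{thm:main}). For this purpose the network must contain nodes other than the bins. In the class considered in \cite{BGV}, where such nodes are absent, we show that $O(L^2n)$ edges can give an error $2L^{-4}$, and that this order is optimal (Theorem~\ref{thm:stencil} and Proposition~\ref{prop:lower}).

\paragraph{Related Works}
A graph that approximates the distances of a point set within a factor $1+\eps$ is called a spanner. For worst-case sets of $n$ points in $\RE^d$, the optimal number of edges has order $n\eps^{-(d-1)}$, and order $n\eps^{-(d-1)/2}$ if Steiner points of $\RE^d$ may be added; see Le and Solomon \cite{LeSolomon}, Bhore and T\'oth \cite{BhoreToth}, and the recent account in \cite{Noncrossing}. The second bound is the best we know of in the literature for our problem. T\'oth \cite{Toth} proved that the lightest spanner of the planar grid with $n$ points has total length between $\Omega(\eps^{-3/4}n)$ and $O(\eps^{-1}\log(1/\eps)\,n)$, and left the gap as an open problem. Auxiliary nodes that are not points of the space were used by Andoni and Zhang \cite{AndoniZhang} to obtain subquadratic spanners in high dimension. For the squared Euclidean cost, auxiliary layers give exact networks with $O(n^{1+1/d})$ arcs \cite{Auricchio}. That construction splits the cost over the coordinates, which cannot be done for the norm itself.

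Several ingredients of our proofs have precedents. Convex penalties that force different parts of a path to repeat a choice appear in the lower bounds of Carstensen and of Mulmuley and Shah for parametric shortest paths; see \cite{MulmuleyShah,Gajjar}. Alternately stretching a lattice and reducing its basis is the principle of geodesic continued fractions \cite{Lagarias}. We also use the explicit Chinese remainder theorem \cite{BernsteinSorenson} and well-separated pairs \cite{CallahanKosaraju}. Our lower bounds adapt an argument of T\'oth \cite{Toth} and the counting argument for shifting graphs of Pippenger and Valiant \cite{PippengerValiant}.

\paragraph{Outline}
Section~\ref{sec:background} defines networks and their error, and describes the main ideas. Section~\ref{sec:results} states the results and proves the two shorter ones. Section~\ref{sec:general} contains the proof of the main theorem, and Section~\ref{sec:conclusion} lists what remains open.

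\section{Background}\label{sec:background}
Throughout, $d\ge2$ is fixed, and implicit constants depend only on $d$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $|u\wedge v|$ for the area of the parallelogram spanned by $u$ and $v$.

\subsection{Kantorovich distance between histograms}
The bins are the $n=N^d$ points of $\CL_N=\{0,\dots,N-1\}^d$, with $N\ge2$, and a histogram is a probability vector on $\CL_N$. The distance to be computed is
\[
\CW(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\sum_{x,y\in\CL_N}|x-y|\,\pi(x,y),
\]
where $\Pi(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$.

\subsection{Minimum cost flows with auxiliary nodes}
A \emph{network} on a finite set $X\subset\RE^d$ is an undirected graph $G=(V,E)$ with $V\supset X$ and positive edge costs, whose shortest path distance $c_G$ satisfies
\begin{equation}\label{eq:noshort}
c_G(x,y)\ge|x-y|\qquad\text{for all }x,y\in X.
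\end{equation}
The nodes in $V\setminus X$ are \emph{auxiliary}. A union of networks with disjoint sets of auxiliary nodes is a network, by the triangle inequality.

For $X=\CL_N$, let $F_G(\mu-\nu)$ be the minimum cost of an uncapacitated flow with supply $\mu-\nu$ at the bins and zero supply elsewhere, each edge being usable in both directions. As in \cite{BGV}, set
\[
\Gamma_G=\max\Big\{1-\frac{|x-y|}{c_G(x,y)}:\ x,y\in\CL_N,\ x\ne y\Big\}.
\]
A flow decomposes into paths and cycles, and a coupling can be routed along shortest paths. Hence $F_G(\mu-\nu)$ is the optimal transportation cost for the ground distance $c_G$, and
\begin{equation}\label{eq:sandwich}
(1-\Gamma_G)\,F_G(\mu-\nu)\le\CW(\mu,\nu)\le F_G(\mu-\nu).
\end{equation}
Point masses show that $\Gamma_G$ is exactly the worst relative error.

\subsection{Sparse networks: main ideas}
Consider two clusters of about $R^d$ bins at distance about $R$. We think of a path from $x$ to $y$ as the run of a program, whose memory states are the nodes of the network. The program guesses the direction of $y-x$ one digit at a time. After $s$ digits, both points lie in a thin tube, and a linear change of coordinates turns the bins in the tube into a smaller instance of the same problem.

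The program cannot store both the digits and the position of the tube, because that would take far more than $R^d$ states. It therefore forgets each digit and guesses it again whenever it is needed. Each guess is added to a counter, which takes the place of the position of the tube, and is charged its square. By strict convexity, a run that changes its mind about a digit pays a penalty, and the penalty exceeds all that can be gained at the finer levels. A run that never changes its mind pays $|y-x|$ up to a tiny error. The amounts due are computed modulo small primes, so that little memory is needed.

\section{Small networks for the $\CW$ distance between histograms}\label{sec:results}

\subsection{Networks without auxiliary nodes}
Let $d=2$, and let $V_L$ be the set of primitive integer vectors in $[-L,L]^2$, which is the set used in \cite{BGV}. Two vectors of $V_L$ are \emph{adjacent} if they are consecutive in the angular order. For each ordered pair $(\bu,\bv)$ of adjacent vectors and each $j\ge1$, put
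\[
\bv_j=\bv+j\bu,\qquad \beta_j=1-\cos\angle(\bu,\bv_j).
\]
Call $j$ \emph{selected} if it is the smallest index with its value of $\lfloor L^4\beta_j\rfloor$. Let $V_L^*$ consist of $V_L$ and of the vectors $\bv_j$ with $j$ selected, over all these pairs. The network $G_L^*$ joins $x,y\in\CL_N$, at cost $|x-y|$, whenever $y-x\in V_L^*$.

\begin{theorem}\label{thm:stencil}
For every integer $L\ge1$, the network $G_L^*$ has $O(L^2n)$ edges, of total length $O(L^3n)$, and $\Gamma_{G_L^*}\le2L^{-4}$.
\end{theorem}

An error $\eps$ is thus reached with $O(n\eps^{-1/2})$ edges of total length $O(n\eps^{-3/4})$. The second bound matches T\'oth's lower bound, which holds for $N\ge2\eps^{-1/4}$ \cite[Lemma 5]{Toth}.

\subsection{Networks with auxiliary nodes}
The next statement is our main result.

\begin{theorem}\label{thm:main}
For every $d\ge2$ there is a constant $C_d$ with the following property. For every $N\ge2$ and $0<\eps\le1/16$, there is a network $G$ on $\CL_N$ with at most
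\[
n\exp\Big(C_d\sqrt{\log(1/\eps)\log\log(1/\eps)}\Big)
\]
edges and $\Gamma_G\le\eps$. In particular, for all histograms $\mu$ and $\nu$,
\[
(1-\eps)\,F_G(\mu-\nu)\le\CW(\mu,\nu)\le F_G(\mu-\nu).
\]
\end{theorem}

For example, $n^{1+o(1)}$ edges give a relative error $n^{-A}$, for any fixed $A$. Neither the auxiliary nodes nor the dependence on $\eps$ can be removed.

\begin{proposition}\label{prop:lower}
Let $\eps$ be small enough, let $N\ge\eps^{-1/4}$, and let $G$ be a network on $\CL_N$ with $\Gamma_G\le\eps$.
\begin{itemize}
\item[(a)] If $G$ has no auxiliary nodes, it has $\Omega(n\eps^{-d/4})$ edges.
\item[(b)] In any case, $G$ has $\Omega(n\log(1/\eps))$ edges.
\end{itemize}
\end{proposition}

For $d=2$, part (a) is implicit in \cite[Lemma 5]{Toth}.

\subsection{Proofs of Theorem~\ref{thm:stencil} and Proposition~\ref{prop:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:stencil}]
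Adjacent vectors $\bu,\bv$ lie in a common closed quadrant, and $|\det(\bu,\bv)|=1$ by the basic property of Farey sequences \cite[Thm.~6.1]{Niven}. The vector $\bu+\bv$ is primitive and lies strictly between them, so it is not in $V_L$. Hence $|\bv_j|>L$ for $j\ge1$. Moreover, $|\bv_j|$ increases, $\beta_j$ decreases, and
\begin{equation}\label{eq:beta}
\beta_j\le\sin^2\angle(\bu,\bv_j)=\frac1{|\bu|^2|\bv_j|^2}\le\frac1{j^2|\bu|^4}.
\end{equation}

Let $J=\lceil(L/|\bu|)^{4/3}\rceil$. By \eqref{eq:beta}, for $i\ge0$, at most $L^4\beta_{2^iJ}\le4^{-i}J$ selected indices exceed $2^iJ$. The pair $(\bu,\bv)$ therefore contributes at most $2J$ vectors, of total length $O(JL+J^2|\bu|)$. Each $\bu$ is the first element of two pairs, and $\sum_{\bu\in V_L}|\bu|^{-t}=O(L^{2-t})$ for $t=4/3$ and $t=5/3$. So $V_L^*$ has $O(L^2)$ elements, of total length $O(L^3)$.

We turn to the error. Given $j\ge1$, let $i\le j$ be the selected index with $\lfloor L^4\beta_i\rfloor=\lfloor L^4\beta_j\rfloor$. Projecting $\bv_j=\bv_i+(j-i)\bu$ on $\bu$ gives
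\begin{equation}\label{eq:detour}
|\bv_i|+(j-i)|\bu|-|\bv_j|=\beta_i|\bv_i|-\beta_j|\bv_j|\le L^{-4}|\bv_j|.
\end{equation}
For distinct bins $x,y$, write $y-x=p\bu+q\bv$ with $\bu,\bv$ adjacent and integers $p\ge q\ge0$. If $q=0$ there is no error. Otherwise $p=jq+r$ with $j\ge1$ and $0\le r<q$, so
\[
y-x=(q-r)\bv_j+r\bv_{j+1}.
\]
The angle $\alpha$ between $\bv_j$ and $\bv_{j+1}$ is acute and has $\sin\alpha\le L^{-2}$, whence $\cos(\alpha/2)\ge\cos^2\alpha\ge1-L^{-4}$. Projecting on the bisector, we get
\[
|y-x|\ge(1-L^{-4})\big((q-r)|\bv_j|+r|\bv_{j+1}|\big).
\]
Now expand $\bv_j$ and $\bv_{j+1}$ as in \eqref{eq:detour}. All the steps lie in one quadrant, so the resulting path stays in $\CL_N$. We conclude that $|y-x|/c_{G_L^*}(x,y)\ge(1-L^{-4})/(1+L^{-4})\ge1-2L^{-4}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\CP$ be the set of primitive vectors $k$ with nonnegative coordinates and $|k|\le\frac12\eps^{-1/4}$, so that $\#\CP=\Omega(\eps^{-d/4})$. Let $X'$ be the set of bins with all coordinates smaller than $N/2$. For $x\in X'$ and $k\in\CP$, fix a shortest path $\gamma_{x,k}$ from $x$ to the bin $x+k$. It costs at most $|k|/(1-\eps)$.

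An integer point that is not a multiple of $k$ is at distance at least $1/|k|$ from the line $\RE k$. Also $\sqrt{1+|k|^{-4}}\ge\sqrt{1+16\eps}>1/(1-\eps)$. Treating the multiples of $k$ directly, we obtain for $z\in\Z^d$
\[
|z|+|k-z|>\frac{|k|}{1-\eps}\quad\text{if }z\notin\{0,k\},\qquad
|k+z|+|k-z|>\frac{2|k|}{1-\eps}\quad\text{if }z\notin\{0,\pm k\}.
\]
By the first inequality, $\gamma_{x,k}$ visits no third bin. This proves (a).

If $\gamma_{x,k}$ and $\gamma_{x',k}$ meet, we exchange their tails, and the second inequality gives $x'-x\in\{0,\pm k\}$. For fixed $k$, each node is thus on at most two of the paths, and
\[
\sum_{x\in X'}\sum_{v\in\gamma_{x,k}}\deg v\le4\,\#E.
\]
For fixed $x$, consider the random walk from $x$ that, at each node, chooses uniformly among the incident edges and the option of stopping. It shows that $\sum_{k\in\CP}\prod_{v\in\gamma_{x,k}}(1+\deg v)^{-1}\le1$. Since $1+\deg v\le2^{\deg v}$, Jensen's inequality shows that the average of $\sum_{v\in\gamma_{x,k}}\deg v$ over $k$ is at least $\log_2\#\CP$. Hence $4\,\#E\ge\#X'\log_2\#\CP$, which is (b).
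\end{proof}

\section{Networks with auxiliary nodes: general construction}\label{sec:general}
This section proves Theorem~\ref{thm:main}. Let $\ell$ be an integer, large in terms of $d$, which will be the number of bits of accuracy. The notation $o(1)$ refers to $\ell\to\infty$ and is uniform in all other data. Set
\[
Q=2^{\lceil\sqrt{\ell\log\ell}\,\rceil},\qquad D=\big\lceil\sqrt{\ell/\log\ell}\,\big\rceil,\qquad\rho=\ell^{-1},\qquad\eta=\ell^{-2},\qquad h=\eta^2/Q.
\]
Directions will be written with $D$ digits in base $Q$. Note that
\[
2^\ell\le Q^D\le2^{2\ell},\qquad\ell^D=Q^{O(1)},\qquad\ell=Q^{o(1)},\qquad D\rho=o(1).
\]
In every space $\RE^r$, the first coordinate vector is called $e$, and $e^\perp$ is identified with $\RE^{r-1}$. The case $r=1$ is allowed.

Most of the work goes into the following statement on a single pair of clusters.

\begin{proposition}\label{prop:block}
Let $1\le R\le2^\ell$, and let $\Lambda_0$ be the image of $R^{-1}\Z^d$ under a linear isometry. There is a directed graph $H$ with $R^dQ^{O(1)}$ arcs and real arc costs, with the following properties. Its nodes form layers $0,\dots,m$, where $m=\ell^{O(1)}$, and each arc goes from a layer to the next. The first layer is $X_0=\Lambda_0\cap B(0,\rho)$ and the last is $Y_0=\Lambda_0\cap B(e,\rho)$. For $x\in X_0$, $y\in Y_0$ and $k=y-x$:
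\begin{itemize}
\item[(a)] every path from $x$ to $y$ costs at least $|k|-\ip ke-2^{-\ell}$;
\item[(b)] if $|x|\le\eta$ and $|y-e|\le\eta$, some path from $x$ to $y$ costs at most $|k|-\ip ke+2^{-\ell}$.
\end{itemize}
\end{proposition}

\subsection{Lattices, digits and charts}
A lattice $\Lambda\subset\RE^r$, $1\le r\le d$, is \emph{dense} if it contains $r$ independent vectors of length at most $3$. Its Voronoi cells then have radius at most $3d/2$. Comparing volumes, we see that a ball of radius $O(1)$ contains $O(1/\det\Lambda)$ points of $\Lambda$, and that $B(0,3d)$ contains $\Omega(1/\det\Lambda)$ of them.

\begin{lemma}\label{lem:catalog}
There is a set $\CC$ of $\ell^{O(1)}$ dense lattices with the following property. Let $\Lambda\subset\RE^r$, $1\le r\le d$, be a lattice with $r$ independent vectors of length at most $2$ and no nonzero vector shorter than $2^{-2\ell}$. Then $\Lambda=U\Lambda'$ for some $\Lambda'\in\CC$ and some linear map $U$ with $\|U-\Id\|\le\eta$.
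\end{lemma}

\begin{proof}
Every lattice of rank $r$ has a basis with $\prod_i|b_i|\le2^{r(r-1)/4}\det\Lambda$ \cite{LLL}. The matrix with columns $b_i/|b_i|$ then has an inverse of norm $O(1)$. Since $\det\Lambda\le2^r$, we also have $2^{-2\ell}\le|b_i|\le2^{O(\ell)}$. Round the coordinates of $b_i$ to multiples of $\eta^22^{\lfloor\log_2|b_i|\rfloor}$, and let $\Lambda'$ be generated by the rounded vectors. There are $\ell^{O(1)}$ possible outcomes. The map $U$ sending the rounded basis to the original one is $\Id+O(\eta^2)$, so $\Lambda'$ is dense.
\end{proof}

The \emph{slope} of a vector $k$ with $\ip ke>0$ is the vector $a^*\in e^\perp$ such that $k$ is parallel to $e+a^*$. If $|k-e|\le2\rho$, then $|a^*|\le3\rho$. A \emph{digit} in $\RE^r$ is a vector $a\in h\Z^{r-1}\subset e^\perp$ with $|a|\le3\rho$. It defines a linear map of determinant $Q^{r-1}$,
\[
Z_a(\lambda e+u)=\lambda e+Q(u-\lambda a)\qquad(\lambda\in\RE,\ u\in e^\perp),
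\]
which magnifies the directions near $e+a$.

Let $\Lambda\subset\RE^r$ and $\Lambda'\subset\RE^{r'}$ be dense lattices, and let $a$ be a digit in $\RE^r$. A \emph{chart} for $(\Lambda,\Lambda',a)$ is a linear map $P:\RE^{r'}\to\RE^r$ such that
\begin{gather}
(1-\eta)|u|\le|Pu|\le(1+\eta)|u|\quad\text{for all }u,\qquad|Pe-e|\le2\eta,\label{eq:chart1}\\
(Z_a\Lambda)\cap B(0,2)\subset P\Lambda'\subset Z_a\Lambda.\label{eq:chart2}
\end{gather}
This forces $r'\le r$. For each triple that has a chart, we fix one.

Suppose that $\Lambda_j\subset\RE^{r_j}$, $1\le j\le s\le D$, belong to $\CC$, and that each $(\Lambda_{j-1},\Lambda_j,a_j)$ has a chart $P_j$. Here $r_0=d$. We write
\[
M_j(a_j)=Z_{a_j}^{-1}P_j,\qquad A_s=M_1(a_1)\cdots M_s(a_s),\qquad\theta_s=\frac{A_{s-1}(e+a_s)}{|A_{s-1}(e+a_s)|},
\]
with $A_0=\Id$ and $\theta_0=e$. The map $M_j(a_j)$ sends $\Lambda_j$ injectively into $\Lambda_{j-1}$. The unit vector $\theta_s$ is the direction described by the first $s$ digits.

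\subsection{The Euclidean norm after $s$ digits}
We call a linear map $A:\RE^r\to\RE^{r'}$ a \emph{$(\sigma,\delta)$-squeeze} if $|Ae-e|\le\delta$, $\|A\|\le1+\delta$, and, for all $u$ and $v$,
\[
|Av\wedge Au|\le(1+\delta)\sigma|v\wedge u|,\qquad|Ae\wedge Au|\ge(1-\delta)\sigma|e\wedge u|.
\]

\begin{lemma}\label{lem:squeeze}
Let $\delta,\delta'\le1/10$, and let $A$ be a $(\sigma,\delta)$-squeeze. If $|v-e|\le\delta'$, then for all $u$
\begin{equation}\label{eq:near}
|Av\wedge Au|\ge(1-\delta-3\delta')\sigma|v\wedge u|.
\end{equation}
If $A'$ is a $(\sigma',\delta')$-squeeze, then $AA'$ is a $(\sigma\sigma',\delta+4\delta')$-squeeze. Consequently, $A_s$ and $A_{s-1}Z_{a_s}^{-1}$ are $(Q^{-s},o(1))$-squeezes.
\end{lemma}

\begin{proof}
To prove \eqref{eq:near}, we may subtract a multiple of $v$ from $u$ and assume $u\perp e$. Then $|v\wedge u|\le(1+\delta')|u|$ and
\[
|Av\wedge Au|\ge|Ae\wedge Au|-|A(v-e)\wedge Au|\ge\big(1-\delta-(1+\delta)\delta'\big)\sigma|u|.
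\]
This gives \eqref{eq:near}. The lower bound for $AA'$ follows with $v=A'e$, and the other three conditions are immediate.

The map $Z_a^{-1}$ is the product of the shear $z\mapsto z+\ip zea$ and of $\mathrm{diag}(1,Q^{-1},\dots,Q^{-1})$. The diagonal map is a $(Q^{-1},0)$-squeeze. Shears and charts change lengths by a factor $1+O(\rho)$ and move $e$ by $O(\rho)$, so they are $(1,O(\rho))$-squeezes. Multiplying on the right by one factor at a time gives $\delta=O(D\rho)=o(1)$.
\end{proof}

Fix a level $1\le s\le D$ and the digits $a_1,\dots,a_{s-1}$. The costs at this level will be measured in the unit
\[
\omega_s=Q^{-2(s-1)}.
\]
For $z\in\RE^{r_{s-1}}$ and any $a\in e^\perp$ with $|a|\le3\rho$, define
\begin{equation}\label{eq:fg}
\theta(a)=\frac{A_{s-1}(e+a)}{|A_{s-1}(e+a)|},\qquad
g_z(a)=\frac{\ip{A_{s-1}z}{\theta(a)-\theta_{s-1}}}{\omega_s},\qquad
f_z(a)=g_z(a)+\frac{|a|^2}8 .
\end{equation}
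The function $g_z$ is linear in $z$. Derivatives are taken with respect to $a$.

\begin{lemma}\label{lem:concave}
The following statements hold for $|a|\le3\rho$.
\begin{itemize}
\item[(i)] If $|z-e/2|\le\rho$, then $f_z(a)$ and $\nabla f_z(a)$ are $O(\rho)$, and $\nabla^2f_z(a)=-\frac14\Id+o(1)$.
\item[(ii)] If $|k-e|\le2\rho$ and $k$ has slope $a^*$, then $\nabla^2g_k(a)=-\Id+o(1)$, $\nabla g_k(a^*)=0$, and
\[
\omega_sg_k(a^*)=|A_{s-1}k|-\ip{A_{s-1}k}{\theta_{s-1}}.
\]
\item[(iii)] For $0\le j\le D$, if $z\in\RE^{r_j}$ is within $2\rho$ of $e$ or of $e/2$, then
\[
0\le|A_jz|-\ip{A_jz}{\theta_j}=O(\rho^2Q^{-2j}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
If $\theta$ is a unit vector and $\ip p\theta>0$, then
\begin{equation}\label{eq:cos}
0\le|p|-\ip p\theta\le|p\wedge\theta|^2/|p|.
\end{equation}
This gives (iii) for $j=0$. For $j\ge1$, put $\hat A=A_{j-1}Z_{a_j}^{-1}$. Then $A_j=\hat AP_j$, and $\theta_j$ is the direction of $\hat Ae$. By Lemma~\ref{lem:squeeze}, $|A_jz\wedge\hat Ae|\le2Q^{-j}|P_jz\wedge e|=O(\rho Q^{-j})$, and (iii) follows from \eqref{eq:cos}.

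For (i), write $A=A_{s-1}$, $\sigma=\sqrt{\omega_s}$, $v=A(e+a)$ and $\theta=\theta(a)$. Let $p^\perp$ denote the component of $p$ orthogonal to $v$. For a unit vector $u\in e^\perp$, differentiation gives
\begin{equation}\label{eq:deriv}
\partial_u\theta=\frac{(Au)^\perp}{|v|},\qquad
\partial_u^2\theta=-\frac{|(Au)^\perp|^2\,\theta+2\ip{Au}\theta(Au)^\perp}{|v|^2}.
\end{equation}
By Lemma~\ref{lem:squeeze}, we have $|Au|\le2$ and
\[
|v|=1+o(1),\qquad\ip{Az}\theta=\tfrac12+o(1),\qquad|(Au)^\perp|=(1+o(1))\sigma,\qquad|(Az)^\perp|=O(\rho\sigma).
\]
Hence $\partial_ug_z=O(\rho)$ and $\partial_u^2g_z=-\frac12+o(1)$. By \eqref{eq:cos} and (iii), both $\ip{Az}\theta$ and $\ip{Az}{\theta_{s-1}}$ equal $|Az|+O(\rho^2\sigma^2)$, so $g_z(a)=O(\rho^2)$. This proves (i).

Finally, $g_k=2g_{k/2}$, and $\theta(a^*)$ is the direction of $A_{s-1}k$. Together with \eqref{eq:deriv}, this gives (ii).
\end{proof}

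\subsection{The layered graph}
We describe $H$ by a \emph{program} with a fixed number $m$ of steps. At each step the program makes a choice. It then either aborts, or updates its memory and pays a real amount. These actions may be arbitrary functions of the step number, the memory and the choice. The nodes in an intermediate layer $i$ are the memory states reachable after $i$ steps, and the arcs are the transitions that do not abort. The paths through $H$ are the complete runs.

\paragraph{Colours, anchors and types}
Let $K=\ell^{C}$, where the integer $C\ge3$ depends only on $d$ and will be fixed in Lemma~\ref{lem:levels}. The \emph{colour} of a digit $a$ is the residue of the integer vector $a/h$ modulo $K$. Distinct digits of the same colour are at distance at least $Kh$.

Given a dense lattice $\Lambda\subset\RE^r$ and a digit $a$, partition $\RE^r$ into the cubes $\eta(i+[0,1)^r)$, $i\in\Z^r$. For each cube that meets $Z_a(\Lambda\cap B(0,\rho))$, fix a point $t\in\Lambda$ with $Z_at$ in the cube. We call $t$ an \emph{anchor} for $(\Lambda,a)$, and we give it the colour $i\bmod K$. There are $Q^{O(1)}$ anchors, and distinct anchors of the same colour satisfy
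\begin{equation}\label{eq:anchor}
|Z_a(t-t')|\ge(K-1)\eta>12.
\end{equation}

A \emph{type} specifies, for each level $s=1,\dots,D$, a lattice $\Lambda_s\in\CC$, a digit colour and an anchor colour. Given the type, let $\CD_s$ be the set of digits $a$ of the specified colour for which $(\Lambda_{s-1},\Lambda_s,a)$ has a chart. We only admit types in which every $\CD_s$ is nonempty. At level $s$, an \emph{anchor for $a$} means an anchor for $(\Lambda_{s-1},a)$ of the specified colour. We put
\[
X_s=\Lambda_s\cap B(0,\rho),\qquad Y_s=\Lambda_s\cap B(e,\rho).
\]
The number of types is $\ell^{O(D)}=Q^{O(1)}$.

\paragraph{Counters and readings}
Level $j$ has a \emph{counter} $w_j$, with values in
\[
\CU_j=\Big(\frac h{2T_j}\Z^{r_{j-1}-1}\Big)\cap B(0,1).
\]
A \emph{reading of level $j$} is the following step. Choose any $b\in\CD_j$, add $b/(2T_j)$ to $w_j$, and abort if $w_j$ leaves $\CU_j$. Then pay $\omega_j|b|^2/(4T_j)$ and return $b$, which is kept only for the next step. Here $T_j$ is the total number of readings of level $j$ in the program. It will be the same in all runs, and $1\le T_j\le\ell^{O(1)}$.

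Readings let the program evaluate the functions in \eqref{eq:fg} without storing the earlier digits.

\begin{lemma}\label{lem:eval}
For each level $s$ there is a subroutine with $\ell^{O(1)}$ steps and a workspace of $Q^{O(1)}$ states, with the following properties. It reads only levels $j<s$. Its length and its schedule of readings depend only on $s$, $\ell$ and $d$. Its input is a point $z$ with $|z-e/2|\le\rho$ and a digit $a\in\CD_s$, both determined by the memory. Let $\omega_s\Phi$ be the sum of its payments other than those of the readings.
\begin{itemize}
\item[(i)] If, for each $j<s$, all its readings of level $j$ return the same digit $a_j$, then $\Phi=f_z(a)+O(2^{-2\ell})$, and the subroutine outputs a vector within $Q^{-2}$ of $\nabla f_z(a)$.
\item[(ii)] In every run, $|\Phi|\le\ell^{O(1)}$.
\end{itemize}
The implicit constants do not depend on $K$.
\end{lemma}

\begin{proof}
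Let $\xi$ be $f_z(a)$ or a coordinate of $\nabla f_z(a)$. By Lemma~\ref{lem:concave}, $|\xi|\le1/2$. Put $v=A_{s-1}(e+a)$ and $\bar v=A_{s-2}(e+a_{s-1})$, with $\bar v=e$ if $s=1$. By \eqref{eq:fg} and \eqref{eq:deriv}, $8\xi$ is a polynomial of bounded degree, with integer coefficients of size $2^{O(\ell)}$, in $|v|^{-1}$, $|\bar v|^{-1}$ and the entries of $A_{s-1},\bar v,z,a$.

Both $|v|^2$ and $|\bar v|^2$ have the form $1+\tau$ with $\tau=o(1)$. Replace $(1+\tau)^{-1/2}$ by its Taylor polynomial $\sum_{i\le q}\binom{2i}i(-\tau/4)^i$. Round all entries of $z$, $a$, the $a_j$ and the $M_j(a_j)$ to multiples of $2^{-q}$. The product $A_{s-1}$ has fewer than $\ell$ factors, each of norm at most $2$. So, if $q$ is a large enough constant multiple of $\ell$, these changes alter $\xi$ by at most $2^{-2\ell}$. The new value is $I/2^{q'}$, where $q'=\ell^{O(1)}$ can be fixed in advance and $I$ is an integer with $|I|\le2^{q'}$.

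Multiply all rounded data by $2^q$. Then $I$ is a fixed integer polynomial in the entries of the resulting integer versions of $A_{s-1},\bar v,z,a$. For a prime $p$, we can therefore compute $I\bmod p$ by reading the levels $1,\dots,s-1$ once each, in this order. We only store the current matrix product and $\bar v$ modulo $p$, which takes $p^{O(1)}$ states.

Let $\Pi$ be the smallest product $2\cdot3\cdot5\cdots$ of consecutive primes with $\Pi\ge2^{q'+2}$. The number of these primes, their sizes, and $\lambda=\Pi/2^{q'}$ are all at most $\ell^{O(1)}$. For $p\mid\Pi$, put
\[
\alpha_p=\frac1p\Big(I\,(\Pi/p)^{-1}\bmod p\Big)\in[0,1).
\]
By the Chinese remainder theorem, $\kappa=\sum_p\alpha_p-I/\Pi$ is an integer, and
\[
\frac I{2^{q'}}=\lambda\Big(\sum_p\alpha_p-\kappa\Big),\qquad\Big|\sum_p\alpha_p-\kappa\Big|\le\frac14 .
\]
The subroutine computes the $\alpha_p$ one at a time. It rounds each of them to a multiple of $Q^{-3}$ and keeps only the sum $S$ of the rounded values. The integer $\hat\kappa$ nearest to $S$ equals $\kappa$, and $\lambda(S-\hat\kappa)=\xi+O(\ell^{O(1)}Q^{-3})$. This provides the output. When $\xi=f_z(a)$, the subroutine also pays $\omega_s\lambda\alpha_p$ as soon as it has computed $\alpha_p$, and pays $-\omega_s\lambda\hat\kappa$ at the end. This proves (i).

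Whatever the readings return, the computed $\alpha_p$ lie in $[0,1)$, so (ii) holds. To make the schedule independent of the type, we always process $d$ numbers $\xi$, padding with zeros.
\end{proof}

\paragraph{The program}
Initially the memory holds a point $x_0\in X_0$.
\begin{enumerate}
\item Choose a type and store it.
\item For $s=1,\dots,D$, \emph{open} level $s$:
\begin{itemize}
\item choose $a\in\CD_s$, an anchor $t$ for $a$, and a value $w_s\in\CU_s$;
\item run the subroutine on $(e/2-x_{s-1},\,a)$, abort unless its output is within $1/Q$ of $-w_s$, and pay $\omega_s\ip{w_s}a$;
\item replace $x_{s-1}$ by the point $x_s\in X_s$ with $x_{s-1}=t+M_s(a)x_s$, and abort if there is none;
\item erase $a$, $t$ and the workspace, and read level $s$ once, ignoring the result.
\end{itemize}
\item Erase $x_D$. In a separate step, choose $y_D\in Y_D$.
\item For $s=D,\dots,1$, \emph{close} level $s$:
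\begin{itemize}
\item choose $a'\in\CD_s$ and an anchor $t'$ for $a'$;
\item replace $y_s$ by $y_{s-1}=t'+M_s(a')y_s$, and abort unless $y_{s-1}\in Y_{s-1}$;
\item run the subroutine on $(y_{s-1}-e/2,\,a')$, abort unless its output is within $1/Q$ of $w_s$, and pay $-\omega_s\ip{w_s}{a'}$;
\item erase $a'$, $t'$, $w_s$ and the workspace.
\end{itemize}
\item Erase the type. The memory now holds $y_0\in Y_0$.
\end{enumerate}
The numbers $m$ and $T_j$ are at most $\ell^{O(1)}$, and they depend neither on the run nor on $K$.

\begin{lemma}\label{lem:size}
The graph $H$ has $R^dQ^{O(1)}$ arcs.
\end{lemma}

\begin{proof}
Fix a type. At any time there is an $s$ such that the memory consists of at most one point of $X_s\cup Y_s$, the counters $w_1,\dots,w_s$, and further data with $Q^{O(1)}$ possible values. The further data may include $w_{s+1}$. We have
\[
1+\#(X_s\cup Y_s)=O(1/\det\Lambda_s),\qquad\#\CU_j\le\ell^{O(1)}Q^{r_{j-1}-1}.
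\]
If $r_j=r_{j-1}$, then \eqref{eq:chart1} and \eqref{eq:chart2} give $\det\Lambda_j\ge\frac12Q^{r_{j-1}-1}\det\Lambda_{j-1}$. The case $r_j<r_{j-1}$ occurs fewer than $d$ times. In that case, for $a\in\CD_j$, the map $M_j(a)$ injects $\Lambda_j\cap B(0,3d)$ into $\Lambda_{j-1}\cap B(0,6d)$, so $\det\Lambda_j=\Omega(\det\Lambda_{j-1})$. Therefore
\[
\frac1{\det\Lambda_s}\prod_{j\le s}\#\CU_j\le\frac{\ell^{O(D)}Q^{d^2}}{\det\Lambda_0}=R^dQ^{O(1)}.
\]
Summing over types and layers, we find $R^dQ^{O(1)}$ nodes. Each step offers $Q^{O(1)}$ choices, except the choice of $y_D$, and in that step each arc is determined by its head.
\end{proof}

\subsection{Error Bounds}
Consider a complete run, and write $k_s=y_s-x_s$, so that $|k_s-e|\le2\rho$. The \emph{cost of level $s$} consists of the payments of all readings of level $s$, together with the payments other than readings made while opening and closing level $s$. By Lemma~\ref{lem:eval}(ii),
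\begin{equation}\label{eq:crude}
|\text{cost of level }s|\le\ell^{O(1)}\omega_s,
\end{equation}
with a constant independent of $K$. We call level $s$ \emph{faithful} if the digits chosen when opening it, when closing it, and in all its readings are equal. Their common value is then denoted by $a_s$.

\begin{lemma}\label{lem:levels}
If the constant $C$ in $K=\ell^C$ is large enough, the following holds whenever the levels $1,\dots,s-1$ are faithful.
\begin{itemize}
\item[(i)] If level $s$ is faithful, then $k_{s-1}=M_s(a_s)k_s$, and the cost of level $s$ is
\[
\ip{A_{s-1}k_{s-1}}{\theta_s-\theta_{s-1}}+O(2^{-2\ell}).
\]
\item[(ii)] Otherwise, the levels $s,\dots,D$ together cost at least $|A_{s-1}k_{s-1}|-\ip{A_{s-1}k_{s-1}}{\theta_{s-1}}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $z=e/2-x_{s-1}$ and $z'=y_{s-1}-e/2$, so that $z+z'=k_{s-1}$. Write $g=g_{k_{s-1}}$, and let $a^*$ be the slope of $k_{s-1}$. Then
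\begin{equation}\label{eq:sum}
f_z+f_{z'}=g+\tfrac14|\cdot|^2.
\end{equation}
Let $b_1,\dots,b_T$, with $T=T_s$, be the digits returned by the readings of level $s$. The first and last values $w,w'$ of its counter satisfy $w'-w=\frac1{2T}\sum_ib_i$. Lemma~\ref{lem:eval}(i) applies to both calls at level $s$. As the run does not abort,
\begin{equation}\label{eq:tests}
|\nabla f_z(a)+w|\le2/Q,\qquad|\nabla f_{z'}(a')-w'|\le2/Q.
\end{equation}
The cost of level $s$ is $\omega_s(\Psi+O(2^{-2\ell}))$, where
\[
\Psi=f_z(a)+\ip wa+\frac1{4T}\sum_i|b_i|^2+f_{z'}(a')-\ip{w'}{a'}.
\]

(i) Here $a'=b_i=a$ and $w'-w=a/2$. By \eqref{eq:sum}, $\Psi=g(a)$, which is the stated cost. Moreover,
\begin{equation}\label{eq:grad}
\nabla g(a)=\big(\nabla f_z(a)+w\big)+\big(\nabla f_{z'}(a)-w'\big).
\end{equation}
So $|\nabla g(a)|\le4/Q$, and Lemma~\ref{lem:concave}(ii) gives $|a-a^*|\le8/Q$. It follows that
\begin{equation}\label{eq:zoom}
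Z_ak_{s-1}=\ip{k_{s-1}}e\,\big(e+Q(a^*-a)\big)
\end{equation}
has length at most $10$. By construction, $k_{s-1}=t'-t+M_s(a)k_s$. Hence $|Z_a(t'-t)|\le10+|P_sk_s|\le12$, and \eqref{eq:anchor} forces $t=t'$.

(ii) By Lemma~\ref{lem:concave}(i), $\nabla^2f_z\le-\frac15\Id$ on the ball $|a|\le3\rho$. Together with \eqref{eq:tests}, this gives
\begin{align*}
f_z(a)+\ip wa&\ge f_z(a^*)+\ip w{a^*}+\tfrac1{10}|a-a^*|^2-\tfrac2Q|a-a^*|\\
&\ge f_z(a^*)+\ip w{a^*}+\tfrac1{20}|a-a^*|^2-20Q^{-2}.
\end{align*}
The same holds with $(z',a',-w')$ in place of $(z,a,w)$. For the readings we have the identity
\[
\frac1{4T}\sum_i|b_i|^2=\frac1{4T}\sum_i|b_i-a^*|^2+\ip{w'-w}{a^*}-\frac14|a^*|^2.
\]
Adding the three relations and using \eqref{eq:sum}, we get
\[
\Psi\ge g(a^*)+\frac{|a-a^*|^2+|a'-a^*|^2}{20}+\frac1{4T}\sum_i|b_i-a^*|^2-\frac{40}{Q^2}.
\]
The digits $a,a',b_1,\dots,b_T$ have the same colour and are not all equal. So one of them is at distance at least $Kh/2$ from $a^*$. Since $2^{-2\ell}=o(Q^{-2})$, the cost of level $s$ is at least
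\[
\omega_sg(a^*)+\frac{\omega_s}{Q^2}\Big(\frac{K^2\eta^4}{80\,T}-41\Big).
\]
By \eqref{eq:crude}, the levels after $s$ together cost at least $-\ell^{O(1)}\omega_s/Q^2$. Neither this bound nor $T$ depends on $K$. For $C$ large enough, the sum is therefore at least $\omega_sg(a^*)$, and Lemma~\ref{lem:concave}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
The size is given by Lemma~\ref{lem:size}.

(a) If the levels $1,\dots,s$ are faithful, Lemma~\ref{lem:levels}(i) shows that $k=A_sk_s$ and that these levels cost
\begin{equation}\label{eq:telescope}
\ip k{\theta_s-e}+O(D2^{-2\ell}).
\end{equation}
If $s=D$, Lemma~\ref{lem:concave}(iii) shows that this is within $2^{-\ell}$ of $|k|-\ip ke$. If instead level $s+1$ is not faithful, the remaining levels cost at least $|k|-\ip k{\theta_s}$, by Lemma~\ref{lem:levels}(ii). Adding \eqref{eq:telescope} gives (a).

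(b) By the previous paragraph, it is enough to find a complete run from $x$ to $y$ in which every level is faithful. Starting from $x_0=x$ and $y_0=y$, we construct the type, digits and points level by level, so that
\begin{equation}\label{eq:drift}
|k_s-e|\le3(s+1)\eta\le\rho/2.
\end{equation}

Let $a$ be a digit nearest to the slope $a^*$ of $k_{s-1}$, so that $|a-a^*|=O(h)$. By \eqref{eq:zoom},
\begin{equation}\label{eq:aligned}
Z_ak_{s-1}=\ip{k_{s-1}}e\,e+O(\eta^2).
\end{equation}
Let $W$ be the linear span of $(Z_a\Lambda_{s-1})\cap B(0,2)$, and let $r_s=\dim W$. The space $W$ contains $Z_ak_{s-1}$. Choose a linear isometry $J:\RE^{r_s}\to W$ that sends $e$ to the direction of this vector, so that $|Je-e|=O(\eta^2)$. The map $A_{s-1}Z_a^{-1}$ has norm at most $2$ and injects $Z_a\Lambda_{s-1}$ into $\Lambda_0$. Hence the nonzero vectors of $Z_a\Lambda_{s-1}$ have length at least $1/(2R)\ge2^{-2\ell}$. Lemma~\ref{lem:catalog} now gives $\Lambda_s\in\CC$ and $U$ with
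\[
J^{-1}(W\cap Z_a\Lambda_{s-1})=U\Lambda_s,\qquad\|U-\Id\|\le\eta.
\]
Then $JU$ is a chart for $(\Lambda_{s-1},\Lambda_s,a)$. Let $P$ be the chart that was fixed for this triple.

Let $t$ be the anchor of the cube that contains $Z_ax_{s-1}$, and give level $s$ the colours of $a$ and $t$. By \eqref{eq:chart2}, there are $x_s,k_s\in\Lambda_s$ with
\[
Px_s=Z_a(x_{s-1}-t),\qquad Pk_s=Z_ak_{s-1}.
\]
By \eqref{eq:chart1} and \eqref{eq:aligned}, we have $|x_s|=O(\eta)$ and
\[
|k_s-e|\le\frac{|k_{s-1}-e|+2\eta+O(\eta^2)}{1-\eta}\le|k_{s-1}-e|+3\eta.
\]
So \eqref{eq:drift} holds, $x_s\in X_s$, and $y_s=x_s+k_s\in Y_s$. Also $y_{s-1}=t+M_s(a)y_s$.

The run uses $a$ and $t$ both to open and to close level $s$, and every reading of this level returns $a$. With $z=e/2-x_{s-1}$, the counter starts at a point $w$ within $O(h)$ of $-\nabla f_z(a)$. It moves along the segment from $w$ to $w+a/2$, whose points have norm $O(\rho)$, so no reading aborts. Lemma~\ref{lem:concave}(ii) gives $\nabla g_{k_{s-1}}(a)=O(h)$. By \eqref{eq:grad}, both quantities bounded in \eqref{eq:tests} are then $O(h)=o(1/Q)$. Hence both tests on the output of the subroutine are passed, and the run is complete.
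\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: an undirected network for two clusters}
In Proposition~\ref{prop:block}, let $X=\Lambda_0\cap B(0,1/Q)$ and $Y=\Lambda_0\cap B(e,1/Q)$. Keep only the nodes and arcs of $H$ that lie on paths from $X$ to $Y$. We regard all these nodes as auxiliary, and we write $\bar x,\bar y$ for the copies of $x\in X$ and $y\in Y$ in the first and last layers. Let $\psi(u)$ be the least cost of a path from the first layer to $u$. Then $\psi(\bar x)=0$, and $\psi(\bar y)\ge-2^{-\ell}$ by part (a).

Replace each arc $(u,u')$ of cost $c$ by an undirected edge of cost
\[
c+\psi(u)-\psi(u')+\frac1{2m}\ \ge\ \frac1{2m}.
\]
Join $x$ to $\bar x$ at cost $\frac14-\ip xe$, and join $\bar y$ to $y$ at cost $\frac14+\ip{y-e}e+\psi(\bar y)+2^{-\ell}$. Both costs are at least $\frac14-\frac1Q$.

We check \eqref{eq:noshort}. A path from $x$ to $y$ that always moves forward costs $\ip{y-x}e+2^{-\ell}$ more than it did in $H$, hence at least $|y-x|$. Any other path from $x$ to $y$ has at least $m+2$ inner edges. Since $m=o(Q)$, it costs at least
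\[
1+\frac1m-\frac2Q\ge1+\frac2Q\ge|y-x|.
\]
A path between two points of $X$, or between two points of $Y$, costs at least $\frac12-\frac2Q\ge\frac2Q$. We have thus built a network on $X\cup Y$ with $R^dQ^{O(1)}$ edges. By part (b), it joins any $x\in X$ and $y\in Y$ at cost at most $(1+2^{2-\ell})|x-y|$.

Let $p,p'$ be distinct bins with $R=|p-p'|\le2^\ell$. Apply the above after a similarity that sends $p$ to $0$ and $p'$ to $e$, and scale the costs back. Dropping the points outside $\CL_N$, we obtain a network $G(p,p')$ on the bins in $B(p,R/Q)\cup B(p',R/Q)$.

\paragraph{Step 2: distances up to $2^{\ell-1}$}
Let $\CL^{(i)}=\CL_N\cap2^i\Z^d$. For a bin $x$, let $x^{(i)}\in\CL^{(i)}$ be obtained by rounding the coordinates down, so that $x$ and $x^{(i)}$ differ by at most $d2^i$ in the 1-norm. If $2^i<N$, then $\#\CL^{(i)}=O(2^{-id}n)$.

Join directly all pairs of bins at distance at most $4dQ$. For each $0\le i\le\ell$ with $2^i<N$, add $G(p,p')$ for all distinct $p,p'\in\CL^{(i)}$ with $|p-p'|\le\min(10dQ2^i,2^\ell)$. For each $i$ there are $2^{-id}nQ^{O(1)}$ such pairs, and each contributes $2^{id}Q^{O(1)}$ edges. The total is $nQ^{O(1)}$.

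Suppose that $4dQ<|x-y|\le2^{\ell-1}$, and choose $i\ge0$ with $4dQ2^i<|x-y|\le8dQ2^i$. Then $R=|x^{(i)}-y^{(i)}|$ satisfies
\[
dQ2^i\le R\le\min(10dQ2^i,2^\ell).
\]
So $G(x^{(i)},y^{(i)})$ has been added, and its two clusters contain $x$ and $y$. Thus any two bins at distance at most $2^{\ell-1}$ are joined at cost at most $(1+2^{2-\ell})|x-y|$.

\paragraph{Step 3: all distances}
For each $j\ge0$ with $2^j<N$, the set $\CL^{(j)}$ is a dilated grid. Apply Step 2 to it, and let $G$ be the union of the resulting networks. Their sizes are bounded by a geometric series, so $G$ has $nQ^{O(1)}$ edges.

If $|x-y|>2^{\ell-1}$, choose $j$ with $2^{j+\ell-3}<|x-y|\le2^{j+\ell-2}$. Then $2^j<N$ and $|x^{(j)}-y^{(j)}|\le2^{j+\ell-1}$. Go from $x$ to $x^{(j)}$ along unit edges, then to $y^{(j)}$ through the network on $\CL^{(j)}$, and then to $y$ along unit edges. The cost is at most
\[
2d2^j+(1+2^{2-\ell})\big(|x-y|+2d2^j\big)=\big(1+O(2^{-\ell})\big)|x-y|.
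\]
Hence $\Gamma_G=O(2^{-\ell})$. Take $\ell$ equal to $\lceil\log_2(1/\eps)\rceil$ plus a large constant depending on $d$. Then $\Gamma_G\le\eps$ and $\log Q=O\big(\sqrt{\log(1/\eps)\log\log(1/\eps)}\big)$. The statement on histograms follows from \eqref{eq:sandwich}.\qed

\section{Conclusion}\label{sec:conclusion}
For the Euclidean ground distance on a large planar grid, the networks of \cite{BGV} use $\Theta(1/\eps)$ edges per bin. The optimal number is $\Theta(\eps^{-1/2})$ when all nodes are bins. When auxiliary nodes are allowed it is $\eps^{-o(1)}$, in every fixed dimension.

The network of Theorem~\ref{thm:stencil} differs from that of \cite{BGV} only in the list of offsets. Theorem~\ref{thm:main} is an asymptotic bound on size, with a large constant $C_d$. We have run no numerical experiments, and we do not claim that it helps at the usual image resolutions. It remains open where the optimal number of edges per bin lies between $\log(1/\eps)$ and $\exp\big(O(\sqrt{\log(1/\eps)\log\log(1/\eps)})\big)$. Our proof relies on the lattice structure of the bins, and it does not apply to arbitrary point sets.

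\end{document}
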